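# Projection and Misspecification Losses Add: The Worst Case of the Compressed Fisher Discriminant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Durrant and Kabán bounded the average estimated error of Fisher's Linear Discriminant (FLD) after a Gaussian random projection from $d$ to $k$ dimensions. Their bound multiplies the cost of projecting by the cost of a misspecified covariance model, which is measured by a Kantorovich factor $g\le1$. We determine how far this bound can be improved, for two Gaussian classes with a common covariance and equal model priors.

The two costs add. For every $k<d$, the quantity $d/g$ in their bound can be replaced by $d+(k+1)(1/g-1)$. An explicit example shows that this is optimal up to a factor tending to one as $k$ grows. The resulting formula gives the worst-case estimated error to within $O(1/k)$, uniformly in the dimension, the class separation and $g$. We also find the exact worst-case error exponent when $g$ is fixed and both $k$ and the squared separation are proportional to $d$. The main tool is the exact conditional law of the random subspace given the discriminant direction.

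**Keywords:** Random Projection, Linear Discriminant Analysis, Covariance Misspecification, Kantorovich Inequality, Lower Bounds

## 1. INTRODUCTION

A classifier trained on randomly projected data loses accuracy because the projection discards signal. If its covariance model is wrong, it also makes poor use of the signal that remains. In this paper we ask how large the combined loss can be.

Let $s$ be the squared distance between the estimated class means, divided by the largest eigenvalue of the true covariance $\Sigma$. For a model covariance $\hat\Sigma$, let $K$ be the ratio of the extreme eigenvalues of $\hat\Sigma^{-1}\Sigma$, and put

$$g=\frac{4K}{(1+K)^2},\qquad \gamma=\frac1g-1=\frac{(K-1)^2}{4K}.$$

Durrant and Kabán [3, Theorem 4.8] bound the estimated error of two-class compressed FLD, averaged over the projection, by

$$\Big(1+\frac{s}{4(d+d\gamma)}\Big)^{-k/2}.\tag{1.1}$$

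Thus misspecification multiplies the required projection dimension by about $1/g$. They prove that projection never makes the Kantorovich factor worse, and they observe numerically that it can make it much better.

Later work has refined the analysis for individual covariances. Kabán and Durrant [8] replace $d$ by an intrinsic dimension. Kabán [7], the closest work to ours, gives dimension-free bounds that account for misspecification through the extreme eigenvalues of projected covariances. When the dimensions grow proportionally, random matrix theory gives limiting errors for compressed FLD [4] and its ensembles [10], as well as deterministic equivalents for the sketched inverse [9]. To our knowledge, none of these works determines the worst case of the problem addressed by (1.1).

For Gaussian projections with $k<d$, we prove the following.

1. The term $d\gamma$ in (1.1) can always be replaced by $(k+1)\gamma$.
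2. For two Gaussian classes, the worst-case estimated error is
$$\Phi\Big(-\frac12\sqrt{\frac{s}{d/k+\gamma}}\Big)+O(1/k),$$
where $\Phi$ is the standard normal distribution function and the implied constant is absolute.
3. When $k/d\to\alpha\in(0,1)$, $s=c^2d$, and $c$ and $K$ are fixed, the worst-case error exponent is given by an explicit max-min formula.

Sections 2 and 3 set out the problem, Section 4 contains the results, and Section 5 lists what remains open. Two calculations are deferred to the Appendix.

## 2. THE CLASSIFICATION PROBLEM

A query point is drawn from one of the two classes $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$ in $\mathbb R^d$. The learner has estimated means $\hat\mu_0\ne\hat\mu_1$, a model covariance $\hat\Sigma$, and equal model priors. Both covariances are positive definite.

The matrix $R$ is $k\times d$, with $1\le k<d$. Its entries are i.i.d. $\mathcal N(0,1/d)$ and are independent of the estimates, which we treat as fixed. The classifier uses the means $R\hat\mu_y$ and the covariance $R\hat\Sigma R^T$.

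Following [3], we study the *estimated error*. This is the misclassification probability obtained when the true means are set equal to their estimates. In particular, it is the true error when the means are known.

## 3. THE COMPRESSED FISHER DISCRIMINANT

Write $\Delta=\hat\mu_1-\hat\mu_0$, $A=\hat\Sigma$ and $\lambda=\lambda_{\max}(\Sigma)$, so that $s=\|\Delta\|^2/\lambda$. Define

$$S=R^T(RAR^T)^{-1}R,\qquad w=S\Delta,\qquad r=\Delta-Aw .$$

Compressed FLD assigns $\mathbf x_q$ to class 1 when $w^T(\mathbf x_q-(\hat\mu_0+\hat\mu_1)/2)>0$.

The matrix $S$ depends only on the row space $V$ of $R$, which is a uniformly distributed $k$-dimensional subspace. The vector $w$ is the unique element of $V$ for which $r\perp V$. In particular, $\Delta^Tw=w^TAw$. Almost surely, $w$ and $r$ are both non-zero.

The estimated error, averaged over $R$, is

$$\hat\varepsilon=\mathrm E\,\varphi(s\eta),\qquad \varphi(t)=\Phi(-\sqrt t/2),\qquad \eta=\frac{\lambda\,(\Delta^Tw)^2}{\|\Delta\|^2\,w^T\Sigma w}.$$

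We call $\eta$ the *efficiency*. The function $\varphi$ is convex and decreasing, and $\varphi(t)\le\frac12e^{-t/8}$. The quantity bounded in [3] is the Chernoff version $\mathrm E\,e^{-s\eta/8}$, which our upper bound also covers.

Let $W(k,d,s,K)$ be the supremum of $\hat\varepsilon$ over all $\Delta,\Sigma,\hat\Sigma$ with the given values of $s$ and $K$.

## 4. RESULTS

### 4.1 Roadmap

Theorem 4.5 is the improved upper bound. Theorem 4.7 gives the matching example, and Corollary 4.8 combines the two. Theorem 4.9 gives the error exponent.

#### 4.1.1 Structure of proof

We first show that, for a fixed projection, the Kantorovich penalty is paid only in proportion to a number $B'\in[0,1]$. We then compute the law of $V$ given $w$. It shows that $B'$ has conditional mean at most $(k+1)/d$, whatever the covariances are. Since $\eta$ is a function of $w$, Jensen's inequality gives the upper bound. The lower bounds use spherical classes and a model covariance with two distinct eigenvalues.

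**Table 1: Notation**

| Quantity | Symbol |
|---|---|
| Orthogonal projector onto $V$ | $P$ |
| Retained fraction of the squared separation | $B=\lVert P\Delta\rVert^2/\lVert\Delta\rVert^2$ |
| Orthogonal complement of $w$ and $r$ | $X$ |
| Determinant of $A$ restricted to $V$ | $D(V)$ |
| Improved misspecification factor | $g_k=d/(d+(k+1)\gamma)$ |
| Asymptotic worst-case efficiency | $\eta_*=k/(d+k\gamma)$ |

Here $D(V)=\det(U^TAU)$, where the columns of $U$ are an orthonormal basis of $V$. Recall that $B\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$.

### 4.2 Preliminaries: analysis for a fixed projection

Decompose $\Delta=\Delta_w+\Delta_r+x$ into its orthogonal components along $w$, along $r$, and in $X$. Put $B'=\|P\hat x\|^2$, where $\hat x=x/\|x\|$. If $x=0$, let $\hat x$ be any unit vector of $X$ chosen measurably from $w$. If $X=\{0\}$, put $B'=0$.

**Lemma 4.1.** *Almost surely, $B\le\eta\,(1+\gamma B')$.*

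*Proof.* Scale so that $\|\Delta\|=1$. Since $w\in V$ and $r\perp V$,

$$B=\|\Delta_w\|^2+B'\|x\|^2=(1-B')\|\Delta_w\|^2+B'\big(\|\Delta_w\|^2+\|x\|^2\big).\tag{4.1}$$

For the first term,

$$\|\Delta_w\|^2=\eta\,\frac{w^T\Sigma w}{\lambda\|w\|^2}\le\eta.\tag{4.2}$$

For the second we use the Kantorovich inequality [6, Theorem 7.4.41], which was applied to FLD in [1, 3]. For the matrix $A^{-1/2}\Sigma A^{-1/2}$ and the vector $A^{1/2}w$, it states that

$$(w^TAw)^2\ge g\,(w^T\Sigma w)(w^TA\Sigma^{-1}Aw).$$

The component of $Aw=\Delta-r$ orthogonal to $r$ is $\Delta_w+x$. Therefore

$$\|\Delta_w\|^2+\|x\|^2\le\|Aw\|^2\le\lambda\,w^TA\Sigma^{-1}Aw\le\eta/g.\tag{4.3}$$

Substituting (4.2) and (4.3) into (4.1) proves the lemma. ∎

Replacing $B'$ by 1 gives $\eta\ge gB$, the multiplicative estimate behind (1.1).

### 4.3 Tools for random subspaces

For a skew-symmetric matrix $\Omega$ and a smooth function $f$ of $V$, let

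$$\partial_\Omega f=\frac{d}{dt}f(e^{t\Omega}V)\Big|_{t=0}.$$

We write $\partial_{ij}$ when $\Omega=e_ie_j^T-e_je_i^T$. Rotation invariance gives the standard integration by parts identity $\mathrm E\,\partial_\Omega f=0$. With $N=I-SA$, direct differentiation gives

$$\partial_\Omega S=N\Omega S-S\Omega N^T,\qquad \partial_\Omega w=N\Omega w-S\Omega r,\qquad \partial_\Omega\log D=2\operatorname{tr}(SA\Omega).\tag{4.4}$$

The next lemma is the key step. Determinantal weights of this kind are familiar from the Blaschke–Petkantschin formulas of integral geometry [11]. We give a direct proof.

**Lemma 4.2.** *Given $w$, the subspace $V$ has density proportional to $D(V)$ with respect to the uniform law on the $k$-dimensional subspaces satisfying $w\in V\subset r^\perp$.*

*Proof.* Let $\mathcal O$ be the open set of vectors $v$ for which $v$ and $\Delta-Av$ are linearly independent. Then $w\in\mathcal O$ almost surely. For $v\in\mathcal O$, let $\Pi(v)$ be the orthogonal projector onto $\{v,\Delta-Av\}^\perp$.

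Fix $\psi\in C_c^\infty(\mathcal O)$ and a skew-symmetric $\Omega_0$. Put $\Omega(v)=\psi(v)\Pi(v)\Omega_0\Pi(v)$, extended by zero outside $\mathcal O$. Write $\Omega_{ij,m}=\partial\Omega_{ij}/\partial v_m$. Differentiating the identities $\Omega(v)v=0$ and $\Omega(v)(\Delta-Av)=0$ at $v=w$ gives

$$\sum_j\Omega_{ij,m}w_j=-\Omega_{im},\qquad \sum_j\Omega_{ij,m}r_j=(\Omega A)_{im}.$$

By the chain rule, (4.4) and skew-symmetry,

$$\begin{aligned}\sum_{i<j}\partial_{ij}\big[\Omega_{ij}(w)\big]&=\sum_{i,j,m}\Omega_{ij,m}\,(N_{mi}w_j-S_{mi}r_j)\\&=-\operatorname{tr}(N\Omega)-\operatorname{tr}(S\Omega A)\\&=2\operatorname{tr}(SA\Omega)=\partial_{\Omega(w)}\log D .\end{aligned}$$

In $\partial_{\Omega(w)}$, the matrix $\Omega(w)$ is held fixed during differentiation. It follows that, for every smooth $h$,

$$0=\sum_{i<j}\mathrm E\,\partial_{ij}\big[\Omega_{ij}(w)\,h/D\big]=\mathrm E\big[D^{-1}\partial_{\Omega(w)}h\big].$$

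Now vary $\psi$, let $\Omega_0$ run through a basis, and let $h$ run through a countable $C^1$-dense family. Let $\nu_w$ be the conditional law of $V$. We find that, for almost every $w$,

$$\int D^{-1}\partial_\Omega h\;d\nu_w=0$$

for all smooth $h$ and all skew-symmetric $\Omega$ supported on $X$.

Applying this to $h(e^{t\Omega}\,\cdot)$ shows that the measure $D^{-1}\nu_w$ is invariant under $SO(X)$. This group acts transitively on the subspaces with $w\in V\subset r^\perp$, so $D^{-1}\nu_w$ is a multiple of the uniform law. ∎

**Lemma 4.3.** *If $2\le k\le d-2$, the law of $B'$ given $w$ is a mixture of the laws of*

$$B^+\sim\mathrm{Beta}\big(\tfrac{k+1}2,\tfrac{d-k-1}2\big)\quad\text{and}\quad B^-\sim\mathrm{Beta}\big(\tfrac{k-1}2,\tfrac{d-k+1}2\big).$$

*For every $1\le k<d$, we have $\mathrm E[B'\mid w]\le(k+1)/d$.*

*Proof.* Write $V=\mathbb Rw\oplus V'$, where $V'$ is a $(k-1)$-dimensional subspace of the $(d-2)$-dimensional space $X$. Under the uniform law on $V'$, we have $B'\sim\mathrm{Beta}(\frac{k-1}2,\frac{d-k-1}2)$. Given $B'=u$, there is an orthogonal decomposition

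$$V'=\mathbb R\big(\sqrt u\,\hat x+\sqrt{1-u}\,y\big)\oplus V'',$$

where the unit vector $y$ and the subspace $V''$ are orthogonal to $\hat x$ and to each other. The law of $(y,V'')$ does not depend on $u$ and is invariant under $y\mapsto-y$.

For fixed $V''$, the Gram determinant $D(V)$ is a non-negative quadratic form in $\sqrt u\,\hat x+\sqrt{1-u}\,y$. The cross term averages to zero. Hence the average of $D$ given $B'=u$ is $c_1u+c_0(1-u)$, with $c_0,c_1\ge0$. Lemma 4.2 now gives the stated mixture.

The two components have means $(k\pm1)/d$. In the remaining cases, $B'=0$ if $k=1$, and $B'\le1=(k+1)/d$ if $k=d-1$. ∎

The following published result is needed only for the error exponent.

**Lemma 4.4** (LeJeune et al. [9, Theorem 4.1], unregularised case). *Let $k/d\to\alpha\in(0,1)$. Let the deterministic symmetric matrices $Q_d$ have spectra in a fixed compact subset of $(0,\infty)$, and let $\zeta_d>0$ solve $\operatorname{tr}Q_d(Q_d+\zeta_dI)^{-1}=k$. Then, for deterministic vectors $y_d,y_d'$ of bounded norm,*

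$$y_d^T\big[R^T(RQ_dR^T)^{-1}R-(Q_d+\zeta_dI)^{-1}\big]y_d'\to0\quad\text{in probability.}$$

### 4.4 Main result: the two losses add

**Theorem 4.5.** *Let $1\le k<d$. For all $\Delta,\Sigma,\hat\Sigma$ as in Section 2 and every convex non-increasing $f:[0,\infty)\to[0,\infty)$,*

$$\mathrm Ef(\eta)\le\mathrm Ef(g_kB)\le\mathrm Ef(g_k\chi_k^2/d).\tag{4.5}$$

*In particular,*

$$\hat\varepsilon\le\frac12\,\mathrm E\,e^{-s\eta/8}\le\frac12\Big(1+\frac{s}{4\big(d+(k+1)\gamma\big)}\Big)^{-k/2}.\tag{4.6}$$

*Proof.* The efficiency is a function of $w$. So Lemmas 4.1 and 4.3 give $\mathrm E[B\mid w]\le\eta/g_k$. By monotonicity and Jensen's inequality,

$$f(\eta)\le f\big(g_k\mathrm E[B\mid w]\big)\le\mathrm E[f(g_kB)\mid w].$$

Taking expectations proves the first inequality in (4.5).

For the second, let $T\sim\chi_d^2$ be independent of $B$. Then $BT\sim\chi_k^2$ and $\mathrm E[BT/d\mid B]=B$, so Jensen's inequality applies again. Finally, (4.6) follows by taking $f(t)=e^{-st/8}$ and using the moment generating function of $\chi^2_k$. ∎

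#### 4.4.1 Comment: the projected condition number

One might try to obtain this theorem by strengthening Lemma 4.9 of [3], which says that projection does not increase $K$. That lemma cannot be strengthened in general, even on average over $R$.

To see this, take $k\ge2$, $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ and $\hat\Sigma=\operatorname{diag}(K,\epsilon,\dots,\epsilon)$. With $v=Re_1$, the matrix $(R\Sigma R^T)^{-1}R\hat\Sigma R^T$ has eigenvalues $1$ and $1+(K-1)v^T(R\Sigma R^T)^{-1}v$. The latter tends to $K$ almost surely as $\epsilon\to0$. Thus the whole mismatch can survive projection, and (4.6) still holds.

### 4.5 A matching lower bound

Let $2\le k<d$ and $K\ge1$. Put $q=(d-k)/(K+1)$ and $\ell=\lfloor k/2+q\rfloor$, so that $1\le\ell\le d/2$. Our example is

$$\Sigma=I,\qquad A=\operatorname{diag}(KI_\ell,\,I_{d-\ell}),\qquad \Delta=\sqrt{s/\operatorname{tr}A}\;A^{1/2}\mathbf 1,\tag{4.7}$$

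where $\mathbf 1$ is the all-ones vector. The multiplicity $\ell$ is chosen to make the next lemma hold. Its proof is in the Appendix.

**Lemma 4.6.** *In example (4.7), $\mathrm E(\operatorname{tr}S-y_0)^2\le16$, where $y_0=\frac k2(1+\frac1K)$.*

**Theorem 4.7.** *For all $64\le k<d$, $K\ge1$ and $s>0$, example (4.7) satisfies*

$$\hat\varepsilon\ge\Big(1-\frac{36}k\Big)\,\varphi\Big(\frac{k+52}{k-38}\,s\eta_*\Big).$$

*Proof.* The matrix $H=A^{1/2}SA^{1/2}$ is an orthogonal projector of rank $k$, and

$$\eta=\frac{Y_1^2}{Y_2\operatorname{tr}A},\qquad Y_1=\mathbf 1^TH\mathbf 1,\qquad Y_2=\mathbf 1^THA^{-1}H\mathbf 1 .$$

Changing the signs of columns of $R$ preserves its law and conjugates $H$ by the same signs. So we may replace $\mathbf 1$ by an independent vector of uniform random signs. Given $H$, the variables $Y_1$ and $Y_2$ then have means $k$ and $\operatorname{tr}S$. Each has variance at most $2k$, since both matrices have squared Frobenius norm at most $k$.

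Put $Z_1=Y_1/k-1$ and $Z_2=Y_2/y_0-1$. By Lemma 4.6, together with $y_0\ge k/2$ and $k\ge64$,

$$\mathrm EZ_1=0,\qquad \mathrm EZ_1^2\le\frac2k,\qquad |\mathrm EZ_2|\le\frac8k,\qquad \mathrm EZ_2^2\le\frac9k .$$

Next, put $T_0=d+(K-1)(k/2+q)=(K+1)k/2+2Kq$. Then

$$\operatorname{tr}A\ge T_0-(K-1)\ge(1-2/k)T_0,\qquad T_0y_0=k(d+k\gamma).$$

Consequently,

$$\eta\le\frac{\eta_*}{1-2/k}\cdot\frac{(1+Z_1)^2}{1+Z_2}.$$

The event $\mathcal E=\{Z_2\ge-1/2\}$ has probability at least $1-36/k$. On this event,

$$\frac{(1+Z_1)^2}{1+Z_2}=1+2Z_1-Z_2+\frac{(Z_1-Z_2)^2}{1+Z_2}\le1+2Z_1-Z_2+4Z_1^2+4Z_2^2 .$$

The last expression is positive everywhere and has mean at most $1+52/k$. Hence

$$\mathrm E[\eta\mid\mathcal E]\le\eta_*\,\frac{1+52/k}{(1-2/k)(1-36/k)}\le\eta_*\,\frac{k+52}{k-38}.$$

Jensen's inequality gives $\hat\varepsilon\ge\Pr(\mathcal E)\,\varphi(s\,\mathrm E[\eta\mid\mathcal E])$, which completes the proof. ∎

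**Corollary 4.8.** *There is an absolute constant $C$ such that, for all $1\le k<d$, $K\ge1$ and $s>0$,*

$$\Big|\,W(k,d,s,K)-\Phi\Big(-\frac12\sqrt{\frac{s}{d/k+\gamma}}\Big)\Big|\le\frac Ck .$$

*Proof.* The functions $t\varphi'(t)$ and $t^2\varphi''(t)$ are bounded. Hence there is an absolute constant $C'$ such that

$$|\varphi(\rho z)-\varphi(\rho)-\rho\varphi'(\rho)(z-1)|\le C'(z-1)^2\qquad(\rho>0,\ z\ge0).$$

This follows from Taylor's theorem for $z\ge1/2$, and from boundedness for $z<1/2$.

Take $\rho=s\eta_*$. Theorem 4.5 gives $W\le\mathrm E\varphi(\rho Z)$ with $Z=\chi_k^2/(k+1)$. Both $|\mathrm EZ-1|$ and $\mathrm E(Z-1)^2$ are $O(1/k)$, which proves the upper estimate. The lower estimate follows from Theorem 4.7 by taking $z=(k+52)/(k-38)$. Values $k<64$ are absorbed into $C$. ∎

It follows that the denominator in (4.6) is asymptotically optimal for every $d$ and $K$. Suppose it were multiplied by a fixed $1-\epsilon\in(0,1)$. Fix $\rho$ so large that $\varphi(\rho)>e^{-\rho/(8(1-\epsilon))}$, and choose $s=\rho/\eta_*$. As $k\to\infty$, the modified bound tends to $\frac12e^{-\rho/(8(1-\epsilon))}$ while $W\to\varphi(\rho)$, uniformly in $d$ and $K$. So the modified bound is false for all large $k$.

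### 4.6 The exact error exponent

Corollary 4.8 says little when the error is exponentially small. In that regime the whole conditional law in Lemma 4.3 is needed. For $\alpha\in(0,1)$, put $\beta=1-\alpha$ and

$$J(b)=\frac\alpha2\log\frac\alpha b+\frac\beta2\log\frac\beta{1-b}\quad(0<b\le\alpha),\qquad J(b)=0\quad(b>\alpha).$$

When $k/d\to\alpha$, Stirling's formula shows that each of $B$, $B^+$ and $B^-$ is at most $b$ with probability $e^{-dJ(b)+o(d)}$.

**Theorem 4.9.** *Fix $\alpha\in(0,1)$, $c>0$ and $K\ge1$. If $d\to\infty$ and $k/d\to\alpha$, then*

$$-\frac1d\log W(k,d,c^2d,K)\;\longrightarrow\;\max_{0<u\le\alpha}\ \min_{0<b\le\alpha}\Big\{\frac{c^2b}{8(1+\gamma u)}+J(b)-J(u)\Big\}.\tag{4.8}$$

*Proof. Upper bound on the error.* Fix $u\in(0,\alpha]$. On the event $\{B'\le u\}$, Lemma 4.1 gives $\eta\ge B/(1+\gamma u)$. By Lemma 4.3, this event has conditional probability at least $\min_\pm\Pr(B^\pm\le u)$ given $w$. Since $\eta$ is a function of $w$,

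$$\hat\varepsilon\cdot\min_\pm\Pr(B^\pm\le u)\le\mathrm E\,\varphi\Big(\frac{sB}{1+\gamma u}\Big).$$

By Laplace's method, the right side has exponent $\min_b\{c^2b/(8(1+\gamma u))+J(b)\}$. Hence the lower limit of the left side of (4.8) is at least the inner minimum, for every $u$.

*Lower bound on the error.* If $K=1$, take $A=\Sigma=I$. Then $\eta=B$, and the result follows with $u=\alpha$. So assume $K>1$.

For $\kappa\ge1$, let $\zeta$ be the unique positive root of

$$\alpha\zeta\Big(\zeta+g+\frac{1-g}\kappa\Big)=\beta g(1+\zeta).\tag{4.9}$$

Comparing the two sides at $g\beta/\alpha$ and at $\beta/\alpha$ shows that $g\beta/\alpha\le\zeta<\beta/\alpha$. Put

$$b=\frac\alpha{\alpha+\kappa\beta},\qquad u=\frac g{g+\zeta},\qquad \eta_0=\frac g{1+\kappa\zeta}.$$

Both $b$ and $u$ lie in $(0,\alpha]$. Since $1+\gamma u=(1+\zeta)/(g+\zeta)$, equation (4.9) rearranges to

$$b=\eta_0(1+\gamma u).\tag{4.10}$$

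The quantity $-(1+\gamma u)J'(b)$ is continuous in $\kappa$, vanishes at $\kappa=1$, and tends to infinity with $\kappa$. Choose $\kappa$ so that it equals $c^2/8$. Since $J$ is convex, this $b$ attains the inner minimum in (4.8) for this $u$.

We now construct the example. Let $a_\pm=1\pm\sqrt{1-g}$, so that $a_+/a_-=K$. Since $a_-<g$ and $a_+>1$, there is $p\in(0,1)$ such that

$$p\,\frac{a_+}{a_++\zeta}+(1-p)\,\frac{a_-}{a_-+\zeta}=\alpha .\tag{4.11}$$

Let $\Sigma=I$. Let $A$ be diagonal, with first $\lfloor pd\rfloor$ entries equal to $a_+$ and the rest equal to $a_-$. Take

$$\Delta\propto\sqrt{a_++\zeta}\;e_1+\sqrt{a_-+\zeta}\;e_d .$$

The variables $B$, $B'$ and $\eta$ do not depend on the length of $\Delta$, so we compute them with $\|\Delta\|=1$.

Let $\widetilde{\Pr}$ be the law under which $V$ is the row space of $R\Lambda$, where $\Lambda=I-(1-\kappa^{-1/2})\Delta\Delta^T$. We prove in Appendix 7.2 that, under $\widetilde{\Pr}$,

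$$B\to b,\qquad \eta\to\eta_0,\qquad B'\to u\qquad\text{in probability.}\tag{4.12}$$

We also show there that the density of $\widetilde{\Pr}$ with respect to the uniform law is

$$\kappa^{k/2}\big(1+(\kappa-1)B\big)^{-d/2}.\tag{4.13}$$

At $B=b$, this density equals $e^{dJ(b)+o(d)}$. Therefore, for small $\epsilon>0$, under the uniform law,

$$\Pr(\eta\le\eta_0+\epsilon,\ B'\le u+\epsilon)\ge e^{-d(J(b)+O(\epsilon)+o(1))}.$$

By Lemma 4.3, the left side is at most $\Pr(\eta\le\eta_0+\epsilon)\max_\pm\Pr(B^\pm\le u+\epsilon)$. Hence

$$\hat\varepsilon\ge\varphi\big(c^2d(\eta_0+\epsilon)\big)\Pr(\eta\le\eta_0+\epsilon)\ge e^{-d(c^2\eta_0/8+J(b)-J(u)+O(\epsilon)+o(1))}.$$

Let $\epsilon\to0$ and use (4.10). The upper limit of the left side of (4.8) is then at most the inner minimum for our chosen $u$. Together with the first part, this proves that the limit exists and that this $u$ attains the maximum. ∎

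Taking $u=\alpha$ in (4.8) gives the exponent of the middle term of (4.5) for $f(t)=\varphi(st)$. When $K>1$, a slightly smaller $u$ does strictly better, because $J'(\alpha)=0$.

### 4.7 Bound on the projected dimensionality $k$ and discussion

**Corollary 4.10.** *Consider $m+1$ Gaussian classes with a common covariance and equal model priors. Let $s=\min_{i\ne j}\|\hat\mu_i-\hat\mu_j\|^2/\lambda$ and $L=\log(m/\delta)$, where $\delta\in(0,1)$. If $s>8\gamma L$, the average estimated error is at most $\delta$ whenever*

$$d>k\ge\frac{L\,(8d+8\gamma+s)}{s-8\gamma L}.$$

*In particular, if $s\ge16\gamma L$, it suffices that $d>k\ge16dL/s+2L+1$.*

*Proof.* By a union bound over the $m$ wrong classes, the error is at most $m$ times (4.6). Using $\log(1+t)\ge2t/(2+t)$, it suffices that $ks\ge L(8d+8(k+1)\gamma+s)$. Both claims follow by rearranging. ∎

Corollary 4.10 of [3] asks for $k\ge8dL/(gs)$. Whenever that threshold is at most $d/2$, we have $s\ge16\gamma L$, and our second condition does not involve $g$ at all.[^1]

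For two classes and a fixed $\delta<1/2$, put $z=\Phi^{-1}(1-\delta)$. By Corollary 4.8, the condition $W\le\delta$ is equivalent to

$$k\,(s-4z^2\gamma)\ge4z^2d,$$

up to a factor $1+O_\delta(1/k)$ in $s$. Misspecification therefore uses up a fixed amount $4z^2\gamma$ of the separation, and the projection dimension is determined by what remains.

For example, take $d=10^6$, $k=1000$, $s=40000$ and $K=400$. Then (1.1) is about $0.95$, while (4.6) is below $0.006$.

[^1]: The derivation in [3] uses $1+t\le e^t$ in a direction that does not give a sufficient condition, and an additive term such as our $2L$ is needed. For $m=K=1$, $\Sigma=I$ and $s=8dL$, that formula allows $k=1$, where the error is of order $L^{-1/2}$.

### 4.8 Two extensions

#### 4.8.1 Unequal covariances and sub-Gaussian classes

The vector $w$ does not depend on $\Sigma$. So Theorem 4.5 applies to each class separately, with $s$ and $\gamma$ computed from that class's covariance $\Sigma_y$.

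If the moment generating function of the centred class is at most that of $\mathcal N(0,\Sigma_y)$, the Chernoff argument of [3] bounds its estimated error by $e^{-s\eta/8}$. Thus (4.6) holds for that class without the factor $\frac12$.

#### 4.8.2 A dimension-free bound

The additive form persists when $d$ is replaced by the effective dimension $d_e=\operatorname{tr}\Sigma/\lambda$ used in [7]. No relation between $k$ and $d_e$ is required.

**Theorem 4.11.** *In the setting of Theorem 4.5, for every $t\ge0$,*

$$\hat\varepsilon\le\frac12\Big(1+\frac{s}{4\big[(\sqrt{d_e}+\sqrt k+t)^2+(k+1)/g\big]}\Big)^{-k/2}+\frac12e^{-t^2/2}.$$

*Proof.* Put $\Theta=(d-k-1)\,w^T\Sigma w/(\lambda\|w\|^2)$, which is a function of $w$. Equations (4.1)–(4.3) and Lemma 4.3 give

$$d\,\mathrm E[B\mid w]\le\eta\,\big(\Theta+(k+1)/g\big).$$

On the event $\{\sqrt\Theta\le\sqrt{d_e}+\sqrt k+t\}$, the proof of Theorem 4.5 yields the first term. Since $\varphi\le\frac12$, it remains to bound the probability of the complement by $e^{-t^2/2}$.

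Write $G=\sqrt d\,R^T=UM^{1/2}$, where $M=G^TG$ is independent of the orthonormal basis $U$ of $V$. By symmetry, $\mathrm EM^{1/2}=c_0I$ for some $c_0>0$. The expected spectral distribution of $M$ has first moment $d$ and second moment $d(d+k+1)$. Hölder's inequality therefore gives $c_0^2\ge d^2/(d+k+1)\ge d-k-1$. Hence, in operator norm,

$$\sqrt{\lambda\Theta}\le c_0\|\Sigma^{1/2}U\|\le\mathrm E\big[\|\Sigma^{1/2}G\|\,\big|\,U\big].$$

The variable $\|\Sigma^{1/2}G\|/\sqrt\lambda$ has mean at most $\sqrt{d_e}+\sqrt k$ [5, Proposition 10.1]. It is a 1-Lipschitz function of $G$, so its centred moment generating function is at most that of a standard normal [2, Theorem 5.5]. By Jensen's inequality, the same holds for its conditional expectation. The Chernoff bound completes the proof. ∎

## 5. CONCLUSIONS

For two Gaussian classes and a Gaussian projection, the worst-case estimated error of compressed FLD is governed, for large $k$, by the sum $d/k+\gamma$ in place of the product $(d/k)(1+\gamma)$. We have determined this error to within $O(1/k)$ for all parameter values. We have also determined its exponent when $k$ and $s$ are proportional to $d$ and $K$ is fixed.

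Three questions remain. Our examples use the freedom in [3] to choose any positive definite model covariance, and particular models, such as the diagonal of $\Sigma$, may have a better worst case. Our lower bounds concern two classes, so they do not settle the dependence on $m$. Finally, Lemma 4.2 relies on rotation invariance, and we do not know whether (4.6) holds for sign or sparse projections.

## 6. REFERENCES

[1] P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10(6):989–1010, 2004.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. OUP, 2013.

[3] R.J. Durrant and A. Kabán. Compressed Fisher linear discriminant analysis: classification of randomly projected data. In *KDD*, 2010.

[4] K. Elkhalil, A. Kammoun, R. Calderbank, T.Y. Al-Naffouri and M.-S. Alouini. Asymptotic performance of linear discriminant analysis with random projections. In *ICASSP*, 2019.

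[5] N. Halko, P.-G. Martinsson and J.A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2):217–288, 2011.

[6] R.A. Horn and C.R. Johnson. *Matrix Analysis*. CUP, 1985.

[7] A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In *ACML 2015*, PMLR 45:17–32.

[8] A. Kabán and R.J. Durrant. Dimension-adaptive bounds on compressive FLD classification. In *ALT*, pages 294–308, 2013.

[9] D. LeJeune, P. Patil, H. Javadi, R.G. Baraniuk and R.J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2211.03751.

[10] L.B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini and T.Y. Al-Naffouri. Asymptotic analysis of an ensemble of randomly projected linear discriminants. arXiv:2004.08217, 2020.

[11] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

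## 7. APPENDIX

### 7.1 Proof of Lemma 4.6

If $K=1$, then $\operatorname{tr}S=k=y_0$. So assume $K>1$. Partition $S$ into blocks in the same way as $A$, and put

$$\tau=K\operatorname{tr}S_{11},\qquad z=\tau-k/2,\qquad \theta=k/2+q-\ell\in[0,1).$$

Since $H=A^{1/2}SA^{1/2}$ is an orthogonal projector of rank $k$,

$$0\le\tau\le\ell,\qquad \operatorname{tr}S_{22}=k-\tau,\qquad K\|S_{12}\|_F^2\le k/2 .$$

Also, $\operatorname{tr}S=k-(1-1/K)\tau=y_0-(1-1/K)z$. It therefore suffices to show that $\mathrm Ez^2\le16$.

For $i\le\ell<j$, (4.4) gives

$$\partial_{ij}S_{ij}=S_{jj}-S_{ii}-(K-1)(S_{ii}S_{jj}+S_{ij}^2),\qquad \partial_{ij}\operatorname{tr}S=-2(K-1)(S^2)_{ij}.$$

The second identity implies $\partial_{ij}z=2K(S^2)_{ij}$. Summing the first over $i\le\ell<j$ gives

$$\begin{aligned}\sum\partial_{ij}S_{ij}&=(\ell-\tau)\operatorname{tr}S-(d-k)\tau/K-(K-1)\|S_{12}\|_F^2\\&=-z(2q+\operatorname{tr}S)-\theta\operatorname{tr}S-(K-1)\|S_{12}\|_F^2 .\end{aligned}$$

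From $S=SAS$ we have $(S^2)_{12}=S_{12}-(K-1)S_{11}S_{12}$. Since $S_{11}$ is positive semidefinite,

$$\sum S_{ij}\,\partial_{ij}z\le2K\|S_{12}\|_F^2\le k .$$

Now use $\sum\mathrm E\,\partial_{ij}(S_{ij}z)=0$ and $\operatorname{tr}S\le k$ to obtain

$$\mathrm E\big[z^2(2q+\operatorname{tr}S)\big]\le\tfrac32k\,\mathrm E|z|+k .$$

Since $2q+\operatorname{tr}S\ge2q+k-\ell\ge k/2$, we get $\mathrm Ez^2\le3\sqrt{\mathrm Ez^2}+2$. This implies $\mathrm Ez^2\le16$. ∎

### 7.2 Proof of (4.12) and (4.13)

**The change of measure.** The squared distance from $\Delta$ to the flat $\{v\in V:\Delta^Tv=1\}$ is $(1-B)/B$. Replacing $V$ by $\Lambda V$ dilates this flat about $\Delta$ by the factor $\sqrt\kappa$. So under $\widetilde{\Pr}$, the ratio $(1-B)/B$ has the law of $\kappa\chi^2_{d-k}/\chi^2_k$, with independent chi-squared variables. In particular, $B\to b$.

Both laws of $V$ are invariant under the orthogonal maps fixing $\Delta$, and these act transitively on each level set of $B$. The likelihood ratio is therefore the ratio of the two densities of $B$, which is (4.13).

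**The limit of $\eta$.** All limits below are in probability under $\widetilde{\Pr}$. For $t$ near zero, put

$$M(t)=\min\{v^T(A+tI)v:\ v\in V,\ \Delta^Tv=1\}.$$

At $t=0$, the minimiser is $\bar w=M(0)\,w$, and $\|\bar w\|^2=1/\eta$.

Apply Lemma 4.4 to $Q_d=\Lambda(A+tI)\Lambda$. This differs from $A+tI$ by a matrix of rank at most two. So $\zeta_d\to\nu-t$, where $\nu=\nu(t)$ solves

$$\beta F(\nu)=(\nu-t)(\nu+\bar a),\qquad F(\nu)=\nu^2+2\nu+g,\qquad \bar a=pa_-+(1-p)a_+ .$$

By (4.11), $\nu(0)=\zeta$. Implicit differentiation, with $\zeta+\bar a=\beta F(\zeta)/\zeta$, gives

$$\nu'(0)=\frac{\beta F(\zeta)}{\alpha\zeta^2+\beta g}.$$

We have $\Lambda^{-2}=I+(\kappa-1)\Delta\Delta^T$. Lemma 4.4 therefore says that, in bilinear forms, the matrix $S$ built from $A+tI$ and $V$ is asymptotic to

$$\big(A+\nu I+(\nu-t)(\kappa-1)\Delta\Delta^T\big)^{-1}.$$

Put $\omega(\nu)=\Delta^T(A+\nu I)^{-1}\Delta$. Our choice of $\Delta$ gives $\omega(\zeta)=1/(1+\zeta)$ and $\omega'(\zeta)=-1/F(\zeta)$. The Sherman–Morrison formula now yields

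$$M(t)\to M_\infty(t):=\frac1{\omega(\nu)}+(\kappa-1)(\nu-t),\qquad \Delta^TA\bar w\to\frac1{\omega(\zeta)}-\zeta=1 .$$

In particular, $M(0)\to1+\kappa\zeta=g/\eta_0$.

For $t$ of either sign, $M(t)\le M(0)+t\|\bar w\|^2$. So $\|\bar w\|^2$ lies between the right and left difference quotients of $M$ at zero. Letting $d\to\infty$ and then $t\to0$, and using $(1+\zeta)^2=F(\zeta)+1-g$, we get

$$\frac1\eta\to M_\infty'(0)=\frac{\beta\,(\kappa F(\zeta)+1-g)}{\alpha\zeta^2+\beta g}-(\kappa-1).$$

This equals $(1+\kappa\zeta)/g=1/\eta_0$. Indeed, after clearing denominators, that equality is (4.9) multiplied by $\kappa\zeta$.

**The limit of $B'$.** Since $A^2=2A-gI$,

$$\|Aw\|^2=\frac{2M(0)-g/\eta}{M(0)^2}\to\frac{\eta_0}g,\qquad \Delta^TAw=\frac{\Delta^TA\bar w}{M(0)}\to\frac{\eta_0}g .$$

Hence $\Delta^Tr$ and $\|r\|^2$ both tend to $1-\eta_0/g>0$. So does $\|\Delta_r\|^2=(\Delta^Tr)^2/\|r\|^2$.

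Because $\Sigma=I$, we have $\|\Delta_w\|^2=\eta\to\eta_0$. Therefore $\|x\|^2\to\gamma\eta_0$. Finally, (4.1) and (4.10) give

$$B'\to\frac{b-\eta_0}{\gamma\eta_0}=u.\qquad∎$$
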